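# Three incommensurate time points from a generic population determine a deterministic nonlinear network of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three unpaired single-cell snapshots generically determine a linear network of any dimension, provided that sampling is fast enough. We prove that a dimension-free number of snapshots also determines nonlinear networks with unknown wiring, kinetics and growth. Throughout, the dynamics are autonomous and all $n\ge2$ variables are observed. We first treat every deterministic model that is a finite formula in arbitrary smooth functions of fewer than $n$ arguments. For a generic initial density, two exact snapshots determine where each cell goes. Three snapshots at incommensurate intervals determine the vector field, and the growth rate up to a constant, while two do not suffice in general. We then treat nondegenerate diffusions on the torus whose coefficients are sums of terms that each omit a variable. For every smooth model of this kind, two independent generic populations, each measured and counted twice, determine drift, diffusion and growth if the two intervals are incommensurate. On bounded model classes this recovery is Lipschitz stable, and one generic pair of snapshots suffices if its interval is short.

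---

Most single-cell assays destroy the cells they measure. A time course therefore yields a few distributions of cell states, with no record of which cell became which. Many dynamical laws can produce the same distributions [1], and every additional time point is costly. It is thus important to know how many time points determine the law, and under what assumptions.

Wang, Al-Radhawi, Lauffenburger and Sontag [2] answered this for linear dynamics. Under a Nyquist-type condition, generic means and covariances at three time points suffice, however large the number $n$ of variables. They asked whether a bounded number also suffices for biologically relevant nonlinear dynamics, and how multistable systems could be handled. They expected each enlargement of the model to cost further time points.

Other uniqueness results restrict the dynamics strongly or use more data. Some assume gradient drift [3,4] or linear drift [5]. Botvinick-Greenhouse and Yang [6] determine a general diffeomorphism of a compact manifold from more than $2n+1$ generic pairs of densities. Nguyen and Malysheva [7] remove all polynomial ambiguity in a drift using $n$ generic Gaussian snapshots and their time derivatives. Yu and Li [8] determine nonlinear drift and diffusion for generic initial densities, using the snapshots over a whole time interval. There are also results for models with finitely many parameters [9,10]. To our knowledge, no dimension-free count was known for nonlinear, non-gradient networks with unknown kinetics.

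Here we obtain such counts from one structural fact: each elementary interaction has fewer inputs than there are variables. A snapshot is a function of $n$ variables, and it can carry more information than any finite collection of functions of $n-1$ variables. This comparison goes back to Hilbert's thirteenth problem [11]. The obstacle to using it is that evolution over a finite time couples all the variables. We overcome this in one way for deterministic dynamics and in another for noisy dynamics.

## Results

### Terminology and problem formulation

Let $n\ge2$ and let $\Omega\subset\mathbb R^n$ be open. Smooth means $C^\infty$. Each cell obeys $\dot x=F(x)$ and proliferates at net rate $g(x)$. We assume that solutions exist in $\Omega$ for all $t\ge0$. Write $\phi_t$ for the flow and
$$m_t(x)=\exp\int_0^t g(\phi_s x)\,ds$$
for the size of the clone founded at $x$. A smooth positive initial density $f$ evolves into the snapshot $f_t$, which vanishes outside $\phi_t(\Omega)$ and satisfies
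$$f_t\circ\phi_t=m_t f/\det D\phi_t. \tag{1}$$

**Definition 1** *The pair $(F,g)$ is a **network model of size $\ell$** if $F_1,\dots,F_n,g$ all occur in a list $v_1,\dots,v_{n+\ell}$ of functions on $\Omega$ of the following kind. The first $n$ entries are the coordinates. Each later entry is either a sum of two earlier entries or an arbitrary smooth function, called a gate, of $n-1$ earlier entries. A gate need only be defined on an open set containing the values of its arguments.*

Products are available through squares. The class thus contains all mass-action and Hill-type models. It contains all smooth rate laws in which no reaction rate depends on every species. It also contains fully connected circuits $\dot x_i=\varphi_i(\sum_j a_{ij}x_j)-d_i(x_i)$ with unknown smooth $\varphi_i,d_i$, and smooth neural networks of any depth. The size, wiring and gates are all unknown.

For intrinsic noise we work on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The number density of cells at time $t$ is $e^{tL}f$, where
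$$Lf=\sum_{i,j}\partial_i\partial_j(D_{ij}f)-\sum_i\partial_i(F_if)+gf. \tag{2}$$
In this setting a snapshot includes the total cell count.

**Definition 2** *Let $\mathcal R$ be the space of sums of continuous functions on $\mathbb T^n$ that are each independent of at least one coordinate. Let $\mathcal K$ be the space of operators $K=\sum_{|\alpha|\le2}K_\alpha\partial^\alpha$ with $K_\alpha\in\mathcal R$, normed by $\|K\|=\max_\alpha\|K_\alpha\|_{C^0}$. Let $\mathcal L_M$ consist of the $L\in\mathcal K$ with*
$$\|L_\alpha\|_{C^{2,1/2}}\le M,\qquad \sum_{|\alpha|=2}L_\alpha(x)\xi^\alpha\ge|\xi|^2/M .$$
*The elements of $\mathcal L=\bigcup_M\mathcal L_M$ are **noisy networks**.*

If $E_i$ denotes averaging over $x_i$, then $\mathcal R$ is the kernel of $\prod_i(1-E_i)$. Hence $\mathcal K$ is a Banach space and $\mathcal L_M$ is compact in it. Moreover, (2) belongs to $\mathcal L$ whenever $D$ is positive definite and $D,F,g$ have smooth entries in $\mathcal R$. This covers nondegenerate chemical Langevin equations [12] on $\mathbb T^n$ with arbitrary smooth rates, none depending on every species. The operator $L$ determines $D$, then $F$, then $g$.

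On $\Omega$, let $(e_j)$ enumerate the Gaussians $e^{-|x-q|^2}$, $q\in\mathbb Z^n$. On $\mathbb T^n$, let it enumerate the real trigonometric basis.

**Definition 3** *A **random population** is an almost surely positive and integrable function $f=\bar f+\sum_jw_je_j$. Here $\bar f$ is a fixed smooth function, and the $w_j$ are independent and have densities. They obey deterministic bounds that make the series converge absolutely and locally uniformly with all derivatives. A property is **generic** if it holds almost surely for every random population.*

An arbitrarily small random perturbation of any smooth positive density is therefore generic.

### Main theorems

We write $\propto$ for equality almost everywhere up to a positive constant factor.

**Theorem 1** *A generic initial density $f$ has properties (a) and (b) simultaneously for all times and all network models $(F,g)$, $(\tilde F,\tilde g)$ of all sizes.*

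*(a) If $f_t\propto\tilde f_t$ for one $t>0$, then $\phi_t=\tilde\phi_t$ and $m_t\propto\tilde m_t$.*

*(b) If $f_t\propto\tilde f_t$ at two times $t_1,t_2>0$ with $t_1/t_2$ irrational, then $F=\tilde F$ and $g-\tilde g$ is constant.*

*Conversely, on $\Omega=\mathbb R^n$, no initial density distinguishes all network vector fields from two time points, or from any set of equally spaced time points.*

**Theorem 2** *Let $L\in\mathcal L$ have smooth coefficients, and let $t_1,t_2>0$ have irrational ratio. Let $f^1,f^2$ be independent random populations on $\mathbb T^n$. Almost surely, for every $M$ there is $C$ such that*
$$\|L'-L\|\le C\sum_{i=1}^2\big\|e^{t_iL'}f^i-e^{t_iL}f^i\big\|_{C^2}\qquad\text{for all }L'\in\mathcal L_M. \tag{3}$$
*In particular, the two pairs of snapshots determine $L$ among all noisy networks.*

Call $u\in C^2(\mathbb T^n)$ **separating** if there is $C$ such that $\|K\|\le C\|Ku\|_{C^0}$ for all $K\in\mathcal K$.

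**Theorem 3** *Being separating is generic and $C^2$-open. For every smooth separating $f$ and every $M$, there are $t_0,C>0$ such that*
$$\|L''-L'\|\le \frac Ct\,\big\|e^{tL''}f-e^{tL'}f\big\|_{C^2}\qquad\text{for all }L',L''\in\mathcal L_M,\ 0<t\le t_0 .$$

**Remark 1** Theorem 1 fails for every $f$, and any number of time points, if gates may have $n$ arguments. The growth rate $g=\operatorname{div}(Ff)/f$ makes $f$ stationary under any $F$. Without growth, $f$ is stationary under $F=f^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ for any $\chi\in C_c^\infty(\Omega)$.

The conditions on time in Theorems 2 and 3 cannot be dropped either. The operators $\Delta$ and $\Delta+t^{-1}\partial_1$ give identical snapshots at all multiples of $t$.

### The flow of a network has few independent derivatives

Let $j^k_xv$ be the *$k$-jet* of $v$ at $x$, that is, the list of its derivatives of order at most $k$. For a scalar function of $n$ or $n-1$ variables, this list has length
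$$\beta_k=\binom{k+n}{n}\qquad\text{or}\qquad\gamma_k=\binom{k+n-1}{n-1},$$
respectively. Note that $\gamma_{k+1}/\beta_k=n/(k+1)$.

We say that a jet *has $r$ parameters* if it is a value of one of finitely many rational maps on $\mathbb R^r$, where the list of maps depends only on $n$, $\ell$ and the order of the jet.

We do not need $\phi_t$ itself to be given by a finite formula. Autonomy is enough to keep its parameter count small. Call $x$ *regular* for $F$ if $F(x)\ne0$ or $F$ vanishes near $x$. The regular points form an open dense set.

**Lemma 4** *For a network model of size $\ell$, any $t>0$ and any regular point $x$, the jet $j_x^k(\phi_t,m_t)$ has $(2\ell+3n+1)\gamma_k$ parameters.*

**Proof** There are finitely many wirings of size $\ell$. For each wiring, the chain rule expresses $j_x^k(F,g)$ as a polynomial in $x$ and the $k$-jets of the gates. So at any point this jet has $n+\ell\gamma_k$ parameters.

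Differentiate the identities $\phi_t\circ\phi_s=\phi_s\circ\phi_t$ and $m_s\,(m_t\circ\phi_s)=m_t\,(m_s\circ\phi_t)$ at $s=0$. This gives
$$\sum_iF_i\,\partial_i\phi_t=F\circ\phi_t,\qquad \sum_iF_i\,\partial_im_t=(g\circ\phi_t-g)\,m_t. \tag{4}$$
These equations involve the model only near the two ends of a trajectory.

Suppose that $F(x)\neq0$, say $F_1(x)\ne0$, and put $Y=(\phi_t,m_t)$. Solve (4) for $\partial_1Y$ and differentiate. For $|\alpha|\le k$ and $\alpha_1\ge1$, this expresses $\partial^\alpha Y(x)$ rationally in the $k$-jets of $(F,g)$ at $x$ and $\phi_t(x)$, and the derivatives $\partial^{\delta}Y(x)$ with $|\delta|\le k$ and $\delta_1<\alpha_1$.

By induction on $\alpha_1$, the jet $j_x^kY$ is rational in those two jets and the $(n+1)\gamma_k$ derivatives with $\delta_1=0$. The total count is
$$2(n+\ell\gamma_k)+(n+1)\gamma_k\le(2\ell+3n+1)\gamma_k.$$

If $F$ vanishes near $x$, then $\phi_t$ is the identity and $m_t=e^{tg}$ there. The parameters $x$, $t$, $e^{tg(x)}$ and the jets of the gates then suffice. □

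### Two models with the same snapshot force a relation within $f$

Take two network models of size $\ell$, padding the shorter list if necessary. On the open set $U=\phi_t^{-1}(\tilde\phi_t(\Omega))$, define $\sigma=\tilde\phi_t^{-1}\circ\phi_t$. Thus $x$ and $\sigma(x)$ are the ancestors that the two models assign to the same final state.

For $c>0$, pull the snapshot $c\tilde f_t$ back by the first model. By (1), the result is
$$f^*:=\frac{c\,(\tilde f_t\circ\phi_t)\det D\phi_t}{m_t}=\frac{c\,(f\circ\sigma)(\tilde m_t\circ\sigma)\det D\sigma}{m_t}. \tag{5}$$

**Lemma 5** *Let $k=2n(2\ell+3n+2)-1$. There is an algebraic set $Z_\ell\subset\mathbb R^{2\beta_k}$ of codimension greater than $2n$, depending only on $n$ and $\ell$, such that*
$$\big(j_x^kf^*,\ j^k_{\sigma(x)}f\big)\in Z_\ell\qquad\text{for all }x\in U .$$

**Proof** Suppose first that $x$ is regular for $F$ and $y=\sigma(x)$ is regular for $\tilde F$. By (5) and the rules for differentiating compositions and inverses, $j^k_xf^*$ is rational in
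$$c,\quad j_y^kf,\quad j_x^{k+1}(\phi_t,m_t),\quad j_y^{k+1}(\tilde\phi_t,\tilde m_t).$$
Our choice of $k$ gives $\beta_k=2(2\ell+3n+2)\gamma_{k+1}$. By Lemma 4, the number of parameters of the pair $(j_x^kf^*,j_y^kf)$ is therefore
$$1+\beta_k+2(2\ell+3n+1)\gamma_{k+1}=2\beta_k+1-2\gamma_{k+1}<2\beta_k-2n.$$
The last step uses $\gamma_{k+1}\ge n+k$.

Let $Z_\ell$ be the Zariski closure of the union of the images of these finitely many rational maps. It has the stated codimension (Methods). Since $\sigma$ is a diffeomorphism onto its image, the points $x$ considered so far are dense in $U$. Since $Z_\ell$ is closed, the conclusion holds on all of $U$. □

Call $f$ **$\ell$-asymmetric** if $(j_x^kf,j_y^kf)\notin Z_\ell$ whenever $x\ne y$. This is a condition on the first snapshot alone.

### Derivatives on a finite grid separate noisy networks

Diffusion destroys the locality behind (4), so the noisy case needs a different argument. We first replace jets of high order by jets of order two at many points.

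Let $r=\binom{n+2}{2}$. Let $\Gamma\subset\mathbb T^n$ be the subgroup of points whose coordinates are multiples of $1/(2rn)$. Put
$$G_xu=\big(\partial^\alpha u(x+z)\big)_{|\alpha|\le2,\ z\in\Gamma}\in\mathbb R^{r|\Gamma|}.$$

**Lemma 6** *There is an algebraic set $Z\subset\mathbb R^{r|\Gamma|}$ of codimension greater than $n$ such that $u\in C^2$ is separating whenever $G_xu\notin Z$ for all $x$.*

**Proof** Let $W\subset\mathbb R^\Gamma$ be the space of sums of functions that each omit a coordinate. Then $\dim W\le n|\Gamma|/(2rn)=|\Gamma|/(2r)$. Since $W$ is translation invariant, its orthogonal projector has constant diagonal, which is at most $1/(2r)$.

Let $W_S$ consist of the elements of $W$ supported in $S\subset\Gamma$. Its projector is dominated by that of $W$ and has zero diagonal outside $S$. Taking traces gives an uncertainty principle of Donoho–Stark type [13]:
$$\dim W_S\le|S|/(2r).$$
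In particular, $W_S\ne0$ forces $|S|\ge2r$.

For $\zeta\in\mathbb R^{r|\Gamma|}$, define $T_\zeta:W^r\to\mathbb R^\Gamma$ by
$$(T_\zeta\kappa)(z)=\sum_\alpha\kappa_\alpha(z)\zeta_\alpha(z).$$
If $\kappa\neq0$ has support exactly $S$, then $T_\zeta\kappa=0$ imposes $|S|$ independent linear conditions on $\zeta$. Such $\kappa$ range over a set of dimension at most $|S|/2$. So the solutions $(\kappa,\zeta)$ form a semialgebraic set of dimension at most
$$r|\Gamma|-|S|/2\le r|\Gamma|-r.$$
Project to $\zeta$, take the union over $S$, and let $Z$ be the Zariski closure. Its codimension is at least $r>n$, and $T_\zeta$ is injective for $\zeta\notin Z$.

Suppose that $G_xu\notin Z$ for all $x$. By compactness, the maps $T_{G_xu}$ are uniformly bounded below. Applying this bound to $\kappa_\alpha=K_\alpha(x+\cdot)\in W$ gives
$$|K_\alpha(x)|\le C\max_{z\in\Gamma}|Ku(x+z)|.\qquad\square$$

### One pair gives a noisy network up to finitely many parameters

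For $L',L''\in\mathcal L_M$ and $K\in\mathcal K$, define the bounded operator $B_t:H^2\to L^2$ by
$$B_t=B_t[L'',K,L']=\int_0^te^{sL''}Ke^{(t-s)L'}\,ds. \tag{6}$$
If $K=L''-L'$, Duhamel's formula gives $B_t=e^{tL''}-e^{tL'}$. If $L''=L'$, then $B_t$ is the linearization in the direction $K$. The parabolic estimates (P1) and (P2) in Methods give
$$\|B_tv\|_{C^0}\le C\|K\|\,\|v\|_{C^3}. \tag{7}$$

The next proof gains a derivative by differentiating in time. This device is familiar from inverse problems with final-time data [14].

**Lemma 7** *Let $L\in\mathcal L_M$, let $t>0$, and let $f$ be smooth. Suppose that $u=e^{tL}f$ is separating. Then each of the sets*
$$\Theta=\{L'\in\mathcal L_M:e^{tL'}f=u\},\qquad \Theta^0=\{K\in\mathcal K:B_t[L,K,L]f=0\}$$
*is bi-Lipschitz equivalent to a subset of some $\mathbb R^p$.*

**Proof** For any triple in (6), put $v(s)=e^{sL'}f$ and $w(t)=B_tf$. By (P2), $\dot v(s)=e^{sL'}L'f$ is bounded in $C^2$. Differentiating $w$ in two ways gives
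$$L''w(t)+Kv(t)=\dot w(t)=e^{tL''}Kf+\int_0^te^{sL''}K\dot v(t-s)\,ds .$$
Since $s^{-1/2}$ is integrable, (P1) yields
$$\|Ke^{tL'}f+L''B_tf\|_{C^1}\le C\|K\|, \tag{8}$$
with $C$ depending only on $n,M,t,f$.

Now let $K$ be the difference of two elements of $\Theta$, or of two elements of $\Theta^0$. For the corresponding triple we have $B_tf=0$ and $e^{tL'}f=u$. By (8) and separation,
$$\|Ku\|_{C^1}\le C\|K\|\le C'\|Ku\|_{C^0}.$$
Hence $\|Ku\|_{C^0}\le2\max_j|Ku(x_j)|$ for a sufficiently fine fixed net $x_1,\dots,x_p$. Using separation once more, the linear map $K\mapsto(Ku(x_j))_j$ is bi-Lipschitz on both sets. □

### Incommensurate intervals give infinite rank

To remove these finitely many parameters, a second population must be able to expose a wrong model in many independent ways. A single interval cannot guarantee this, by Remark 1. Two incommensurate intervals can.

**Lemma 8** *If $K\ne0$ and $t_1/t_2$ is irrational, then $B_{t_1}$ or $B_{t_2}$ has infinite rank.*

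**Proof** Write $\varrho(t)=\operatorname{rank}B_t$, and suppose that $\varrho(t_1)$ and $\varrho(t_2)$ are finite. We derive incompatible bounds on $\varrho$ at small times.

*Upper bound.* Splitting the integral (6) gives
$$B_{t+s}=B_te^{sL'}+e^{tL''}B_s.$$
Since $e^{sL'}$ has dense range in $H^2$, it follows that
$$\varrho(t+s)\le\varrho(t)+\varrho(s),\qquad \varrho(t)\le\varrho(t+s)+\varrho(s).$$
By Dirichlet's approximation theorem, there are positive integers $p,q\to\infty$ with $0<\tau:=|qt_1-pt_2|<t_2/q$. Along this sequence,
$$\varrho(\tau)\le q\varrho(t_1)+p\varrho(t_2)\le C/\tau. \tag{9}$$

*Lower bound.* We complexify and use wave packets [15]. Let $h=\sqrt\tau$, and fix $\chi\in C_c^\infty(\mathbb R^n)$ with $\|\chi\|_{L^2}=1$. For $y\in\mathbb T^n$, $\xi\in\mathbb R^n$ and small $h$, define in a chart around $y$
$$\psi_{y,\xi}(x)=h^{-n/4}\chi\big((x-y)/\sqrt h\big)\,e^{i\xi\cdot(x-y)/h}.$$
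Plancherel's theorem in $\xi$ gives $\iint|\langle v,\psi_{y,\xi}\rangle|^2d\xi\,dy=(2\pi h)^n\|v\|_{L^2}^2$. Let $\Pi_\tau$ be the orthogonal projector onto the range of $B_\tau$. Summing over an orthonormal basis of that range gives
$$(2\pi h)^n\varrho(\tau)=\iint\|\Pi_\tau\psi_{y,\xi}\|_{L^2}^2\,d\xi\,dy. \tag{10}$$

Fix $(y,\xi)$ and write $\psi=\psi_{y,\xi}$. Let $d\le2$ be the order of $K$, and put
$$b=\sum_{|\alpha|=d}K_\alpha(y)(i\xi)^\alpha,\qquad a'=\sum_{|\alpha|=2}L'_\alpha(y)\xi^\alpha,$$
with $a''$ defined likewise from $L''$.

The support of $\psi$ shrinks to $y$, and $h^{|\alpha|}\partial^\alpha\psi=(i\xi)^\alpha\psi+O(\sqrt h)$ in $L^2$. Therefore $h^dK\psi=b\psi+o(1)$ in $L^2$. Since $L'$ has $C^2$ coefficients, the remainder $R=(\tau L'+a')\psi$ likewise satisfies $h^j\|R\|_{H^j}\to0$ for $j=0,1,2$.

For $0\le\theta\le1$,
$$e^{\theta\tau L'}\psi-e^{-\theta a'}\psi=\int_0^\theta e^{(\theta-s)\tau L'}e^{-sa'}R\,ds .$$
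By (P3), this is $o(h^{-j})$ in $H^j$, uniformly in $\theta$. The same holds for $L''$. Substituting into (6) gives
$$h^{d-2}B_\tau\psi=b\Big(\int_0^1e^{-\theta a''-(1-\theta)a'}d\theta\Big)\psi+o(1)\quad\text{in }L^2 .$$

Thus $\|\Pi_\tau\psi_{y,\xi}\|_{L^2}\to1$ wherever $b(y,\xi)\ne0$, and this set has infinite measure. By (10) and Fatou's lemma, $\tau^{n/2}\varrho(\tau)\to\infty$. Since $n\ge2$, this contradicts (9). □

### Genericity of the assumptions on the initial populations

The arguments in this section follow the probabilistic transversality method of Sauer, Yorke and Casdagli [16].

**Lemma 9** *Let $X$ be a manifold. For $x\in X$, let $J_x$ be a continuous linear map from smooth functions to $\mathbb R^b$, with $x\mapsto J_xv$ smooth for each $v$. Suppose that the vectors $J_xe_j$ span $\mathbb R^b$ for each $x$. If $Z\subset\mathbb R^b$ is algebraic of codimension greater than $\dim X$, then generically $J_xf\notin Z$ for all $x$.*

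**Proof** Cover $X$ by countably many open sets $V$, on each of which some fixed $b$ vectors $(J_xe_j)_{j\in I}$ form a basis. Condition on the weights outside $I$. For $(x,\zeta)\in V\times Z$, the equation $J_xf=\zeta$ determines $(w_j)_{j\in I}$ as a smooth function of $(x,\zeta)$. The set $V\times Z$ is a finite union of manifolds of dimension less than $b$. Its image is therefore null in $\mathbb R^b$. □

**Lemma 10** *On $\Omega$, a generic $f$ is $\ell$-asymmetric for every $\ell$. On $\mathbb T^n$, for each smooth $L\in\mathcal L$ and each $t\ge0$, the function $e^{tL}f$ is separating for generic $f$.*

**Proof** For the first claim, we apply Lemma 9 to $Z_\ell$, with $X=\{(x,y)\in\Omega^2:x\ne y\}$ and $J_{x,y}v=(j_x^kv,j_y^kv)$. The Gaussians with $q\in\mathbb N^n$ and $\sum_iq_i\le2k+1$ span the functions
$$e^{-|x|^2}P(e^{2x_1},\dots,e^{2x_n}),\qquad\deg P\le2k+1 .$$
Polynomials of this degree realize any $k$-jets at two distinct points. Indeed, take an affine function that vanishes at one point and not at the other. Its $(k+1)$st power times a polynomial of degree at most $k$ has zero jet at the first point and an arbitrary jet at the second. This proves the spanning condition. There are only countably many $\ell$.

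For the second claim, we use Lemma 6 and apply Lemma 9 with $J_x=G_xe^{tL}$. Suppose that a linear combination $\Lambda$ of the components of $G_x$ annihilates every $e^{tL}e_j$. By continuity and the semigroup law, $\Lambda e^{sL}v=0$ for all smooth $v$ and all $s\ge t$. By analyticity in time, this holds for all $s>0$. Letting $s\to0$ gives $\Lambda v=0$ for all smooth $v$, so the combination is trivial. □

**Lemma 11** *Let $\Theta$ be bi-Lipschitz equivalent to a closed subset of $\mathbb R^p$. For $\theta\in\Theta$, let $A_\theta:C^3(\mathbb T^n)\to L^2$ be bounded, linear and Lipschitz in $\theta$. Then generically $A_\theta f\ne0$ for every $\theta$ at which $A_\theta$ has infinite rank.*

**Proof** Let $E$ be spanned by $p+1$ of the $e_j$, and let $\delta>0$ be rational. The countably many sets
$$\{\theta:\|A_\theta e\|\ge\delta|e|\text{ for all }e\in E\}$$
cover all parameters of infinite rank. Fix one of these sets and condition on the other weights. Then $f=f^\circ+e$, where $e$ lies in a bounded subset of $E$ and has a density.

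Suppose that $A_\theta(f^\circ+e)=0=A_{\theta'}(f^\circ+e')$ for $\theta,\theta'$ in this set. Then
$$\delta|e-e'|\le\|A_\theta(f^\circ+e')\|=\|(A_\theta-A_{\theta'})(f^\circ+e')\|\le C\operatorname{dist}(\theta,\theta').$$
So the exceptional $e$ form a Lipschitz image of a subset of $\mathbb R^p$. This image is null in $E$. □

### Proof of main theorems

**Proof of Theorem 1** By Lemma 10, we may assume that $f$ is $\ell$-asymmetric for every $\ell$.

(a) Suppose that $f_t=c\tilde f_t$ almost everywhere. Then $\phi_t(\Omega)\setminus\tilde\phi_t(\Omega)$ is null, so $U$ is dense in $\Omega$. By (1), (5) and continuity, $f^*=f$ on $U$. Lemma 5 and asymmetry force $\sigma(x)=x$ on $U$. Thus $\phi_t=\tilde\phi_t$ there, and (5) gives $m_t=c\tilde m_t$. Both identities extend to $\Omega$ by continuity.

(b) Let $T$ be the set of positive times at which the conclusion of (a) holds. If $s<t$ lie in $T$, then
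$$\phi_s\circ\phi_{t-s}=\phi_s\circ\tilde\phi_{t-s}.$$
Since $\phi_s$ is injective, $\phi_{t-s}=\tilde\phi_{t-s}$. The identity $m_t=m_{t-s}\,(m_s\circ\phi_{t-s})$ then gives $t-s\in T$.

Euclid's algorithm applied to $t_1,t_2$ therefore produces times $s\to0$ in $T$. Along them,
$$F(x)=\lim\frac{\phi_s(x)-x}s,\qquad g(x)-g(y)=\lim\frac1s\log\frac{m_s(x)}{m_s(y)},$$
and the right sides are the same for both models.

For the converse, fix $t>0$ and $0<\varepsilon<1$. Take $g=\tilde g=0$ and
$$F=(1,0,\dots,0),\qquad \tilde F=\big(1+\varepsilon\cos(2\pi x_1/t)\big)^{-1}F .$$
Both models need exactly time $t$ to advance $x_1$ by $t$. Their snapshots therefore agree at all multiples of $t$. □

**Remark 2** For models of size at most $\ell$, the proof of Lemma 10 uses only finitely many Gaussians. So (a) and (b) hold on that class for Lebesgue-almost every positive mixture of those Gaussians. If $t_1/t_2=p/q$ in lowest terms, the proof of (b) recovers the flow at the finer step $t_2/q$.

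**Proof of Theorem 2** It suffices to treat each integer $M$ with $L\in\mathcal L_M$. By Lemma 10, both $u^i=e^{t_iL}f^i$ are almost surely separating. Let $\Theta_i$ and $\Theta_i^0$ be the corresponding sets of Lemma 7. They are closed in $\mathcal K$ by (7).

*Uniqueness.* To $L'\in\mathcal L_M$ we attach the operators $B_t[L',L'-L,L]=e^{tL'}-e^{tL}$. To $K\in\mathcal K$ we attach $B_t[L,K,L]$. Both families are Lipschitz by (7).

Condition on $f^1$, and apply Lemma 11 to $f^2$ on $\Theta_1$ and on $\Theta_1^0$. Almost surely, every element of $\Theta_1\cap\Theta_2$ or of $\Theta_1^0\cap\Theta_2^0$ has an attached operator $B_{t_2}$ of finite rank. Exchanging the two populations shows that its $B_{t_1}$ also has finite rank. By Lemma 8,
$$\Theta_1\cap\Theta_2=\{L\},\qquad\Theta_1^0\cap\Theta_2^0=\{0\}. \tag{11}$$

*Stability.* If (3) fails, there are $L_j\in\mathcal L_M\setminus\{L\}$ such that
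$$\|e^{t_iL_j}f^i-u^i\|_{C^2}=o(\|L_j-L\|),\qquad i=1,2. \tag{12}$$
By compactness and (11), $L_j\to L$. Put $K_j=(L_j-L)/\|L_j-L\|$.

By (8) and (12), $K_ju^1$ is the sum of a sequence bounded in $C^1$ and a sequence tending uniformly to zero. So a subsequence converges uniformly. Since $u^1$ is separating, $K_j$ converges along this subsequence to some $K$ with $\|K\|=1$.

By (12), $B_{t_i}[L_j,K_j,L]f^i\to0$. By (7) and (P1), $e^{sL_j}\to e^{sL}$ strongly on $C^0$. Dominated convergence in (6) now gives $K\in\Theta_1^0\cap\Theta_2^0$, which contradicts (11). □

**Proof of Theorem 3** Genericity is Lemma 10 with $t=0$. Openness follows from $\|K(u-\tilde u)\|_{C^0}\le C\|K\|\,\|u-\tilde u\|_{C^2}$.

Let $t\le1$ and $K=L''-L'$, and put
$$w=e^{tL''}f-e^{tL'}f,\qquad v=Ke^{tL'}f,\qquad I=\int_0^te^{sL''}v\,ds .$$
By (P2), $\|K(e^{(t-s)L'}f-e^{tL'}f)\|_{C^0}\le Cs\|K\|$. Hence (6) and (P1) give
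$$t^{-1}\|w-I\|_{C^0}+\|w-I\|_{C^2}\le Ct\|K\|. \tag{13}$$

Write $S=e^{tL''}$, and let $p$ be a positive integer with $pt\le1$. Since $L''I=Sv-v$, telescoping gives
$$\|S^pv-v\|_{C^0}\le Cp\|I\|_{C^2}.$$
By (P1), the derivative of $s\mapsto e^{sL''}S^pv$ has $C^0$ norm at most $C\|v\|_{C^0}/(pt)$ on $[0,t]$. Therefore
$$\|S^pv-t^{-1}S^pI\|_{C^0}\le C\|v\|_{C^0}/p .$$
Fix $p$ so large that $C/p\le1/2$. For $t\le1/p$, these two bounds and (13) give
$$\|v\|_{C^0}\le C\big(t^{-1}\|I\|_{C^0}+\|I\|_{C^2}\big)\le Ct^{-1}\|w\|_{C^2}+Ct\|K\|.$$
Finally, separation gives
$$\|K\|\le C\|Kf\|_{C^0}\le C\|v\|_{C^0}+Ct\|K\|.$$
For small $t$, the terms $Ct\|K\|$ can be absorbed on the left. □

### Multistable networks from two time points

The third time point in Theorem 1 serves only to exclude aliasing. When cells settle into stable fates, a Nyquist condition as in [2], together with a nonresonance condition, can do this instead. The argument is classical in the study of commuting maps [17].

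**Corollary 12** *In Theorem 1(a), suppose that the basins of the exponentially stable steady states of $F$ have dense union. At each such state, suppose that:*

1. *All eigenvalues of $DF$ and $D\tilde F$ have imaginary part in $(-\pi/t,\pi/t)$.*
2. *The eigenvalues $\lambda_j$ of $DF$ satisfy $t(\alpha\cdot\lambda-\lambda_j)\notin2\pi i\mathbb Z\setminus\{0\}$ for all multi-indices with $|\alpha|\ge2$.*

*Then $F=\tilde F$ and $g-\tilde g$ is constant. Condition 2 excludes only countably many $t$.*

**Proof** Place such a state at $0$. It is an isolated fixed point of $\phi_t=\tilde\phi_t$, and $s\mapsto\tilde\phi_s(0)$ is a curve of fixed points. So $\tilde F(0)=0$. By condition 1 and uniqueness of the principal logarithm, $DF(0)=D\tilde F(0)=:A$.

Suppose that $V=\tilde F-F$ has a first nonzero Taylor term $V_d$, necessarily of degree $d\ge2$. The degree-$d$ term of $\tilde\phi_t-\phi_t$ is
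$$e^{tA}\int_0^te^{-sA}V_d(e^{sA}x)\,ds .$$
The integral is a linear map of $V_d$ with eigenvalues $\int_0^te^{s(\alpha\cdot\lambda-\lambda_j)}ds$, where $|\alpha|=d$. These are nonzero by condition 2, a contradiction. So $V$ vanishes to infinite order at $0$.

Applying (4) to both models gives $V(x)=D\phi_{jt}(x)^{-1}V(\phi_{jt}x)$. For $x$ in the basin, the first factor grows at most exponentially in $j$. The second decays faster than every exponential. Hence $V=0$ on every basin, and so on $\Omega$.

The second identity in (4) now shows that $g-\tilde g$ is invariant under $\phi_t$. It is therefore constant on each basin. Evaluating $m_t=c\tilde m_t$ at the steady states shows that every such constant equals $t^{-1}\log c$. □

### Recovering dynamics from inexact snapshots

In the deterministic case, the inferred ancestor of a cell depends Hölder-continuously on the later snapshot. No bound on the gates of the competing model is needed.

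**Corollary 13** *Let $f$ be real analytic and $\ell$-asymmetric, and let $k$ be as in Lemma 5. Fix a network model of size $\ell$, a time $t>0$ and a compact set $Q\subset\Omega$. There are $C,\nu>0$ with the following property. If another model of size $\ell$ has $\tilde\phi_t(y)=\phi_t(x)=z$ with $x,y\in Q$, then*
$$|x-y|^\nu\le C\,|j_z^k(f_t-c\tilde f_t)|\qquad\text{for all }c>0 .$$

**Proof** Let $P$ be a polynomial with zero set $Z_\ell$. The analytic function $P(j_x^kf,j_y^kf)$ can vanish only where $x=y$. By the Łojasiewicz inequality,
$$|x-y|^\nu\le C|P(j_x^kf,j_y^kf)|\quad\text{on }Q\times Q .$$
By Lemma 5, $P(j_x^kf^*,j_y^kf)=0$. Put $\delta=|j_x^k(f-f^*)|$. If $\delta\le1$, the mean value theorem gives $|x-y|^\nu\le C\delta$. If $\delta>1$, the same bound holds because $Q$ is bounded. Finally, (1) and (5) give $\delta\le C|j_z^k(f_t-c\tilde f_t)|$. □

For smooth classes of noisy networks, finite samples give an almost parametric rate.

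**Corollary 14** *Suppose that (3) holds. Let $\mathcal B\subset\mathcal L_M$ be a closed class that contains $L$ and is bounded in every $C^s$. Suppose that $N$ independent cells are drawn from each of the four snapshots, and that the total counts are known. Then there is an estimator $\hat L\in\mathcal B$ with*
$$\mathbb E\|\hat L-L\|\le C_\varepsilon N^{-1/2+\varepsilon}\qquad\text{for every }\varepsilon>0 .$$

**Proof** Let $\hat f^i,\hat u^i$ be the empirical measures, scaled by the counts. Let $\eta$ be the sum of their four errors in $H^{-n}$. Summing the variances of the Fourier coefficients gives $\mathbb E\eta^2\le C/N$.

Let $\hat L$ minimize $\sum_i\|e^{t_iL'}\hat f^i-\hat u^i\|_{H^{-n}}$ over $L'$ in the compact class $\mathcal B$. Comparing with $L'=L$ and using (P4) gives
$$\|e^{t_i\hat L}f^i-u^i\|_{H^{-n}}\le C\eta .$$
These differences are also bounded in every $H^s$. By interpolation and Sobolev embedding, their $C^2$ norms are at most $C_\varepsilon\eta^{1-2\varepsilon}$ for $0<\varepsilon<1/2$. Now apply (3) and Jensen's inequality. □

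## Discussion

Theorem 1 answers the question raised in [2] affirmatively for every network model. The number of time points is three, and it depends neither on the dimension nor on the size of the model. Unknown proliferation does not increase it. Theorems 2 and 3 show that a dimension-free count persists for additive networks on the torus with unknown, state-dependent noise.

The number three arises here for a different reason than in [2]. That work uses only means and covariances, and one pair of snapshots leaves a rotation undetermined. A generic full density has no symmetry that two network flows could exploit, so one pair already links every cell to its descendants. The linear theorem is not a special case of ours, because a single Gaussian does have such symmetries. For experimental design, this suggests that an irregular starting population, such as a pool of differently pretreated cells, can substitute for additional time points.

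Several limits remain. All variables must be observed, and the dynamics must be autonomous. Genericity matters: a steady state of a noisy network satisfies $Lf=0$ and so is never separating. We recover the functions $F$, $D$ and $g$, not a particular formula for them. Our constants are not explicit and may grow rapidly with $n$, and we give no efficient algorithm. We also have not proved Theorem 2 on unbounded domains, or for three arbitrary incommensurate time points from one population. Its proof uses the independence of the two populations.

## Methods

### Real algebraic and analytic geometry

Images of semialgebraic sets under rational maps are semialgebraic and have no larger dimension. Zariski closure preserves dimension. Each semialgebraic set is a finite union of smooth manifolds [18].

If $v$ is real analytic on an open set, then on each compact subset $\operatorname{dist}(x,v^{-1}(0))^\nu\le C|v(x)|$ for some $C,\nu>0$, provided that $v$ has a zero [19]. Otherwise $|v|$ is bounded below on compact subsets.

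### Parabolic estimates

We use the following standard facts [20,21]. The constants are uniform for $L\in\mathcal L_M$ and $s$ in a bounded interval.

- **(P1)** $\|e^{sL}v\|_{C^j}\le Cs^{-j/2}\|v\|_{C^0}$ for $j=0,1,2$.
- **(P2)** For $v\in C^{2,1/2}$, the path $s\mapsto e^{sL}v$ is continuous in $C^2$, and $\|e^{sL}v\|_{C^2}\le C\|v\|_{C^{2,1/2}}$.
- **(P3)** $L$ generates an analytic semigroup on $L^2$ with domain $H^2$, and $\|e^{sL}\|_{H^j\to H^j}\le C$ for $j=0,1,2$. Its restriction to $H^2$ is analytic and hence has dense range. If $L$ is smooth, then $s\mapsto e^{sL}v$ is analytic from $(0,\infty)$ into every $C^j$.
- **(P4)** On a subclass of $\mathcal L_M$ bounded in every $C^j$, the semigroups are uniformly bounded on each Sobolev space $H^a$, $a\in\mathbb R$.

### Measurability

The exceptional events in the conditioning arguments are projections of Borel sets in products of Polish spaces. They are therefore universally measurable, and Fubini's theorem applies.
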